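# Near-Minimax Quantum Regret for Infinite Horizon Average-Reward Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward Reinforcement Learning when each visit to a state-action pair allows one call to the quantum transition oracle of that pair. With $S$ states, $A$ actions and worst-case hitting time $T_{\rm mix}$, Ganguly, Xu and Aggarwal obtained regret $\tilde{\mathcal O}(S^5A^4T_{\rm mix})$, where $\tilde{\mathcal O}$ hides logarithmic factors. We give an algorithm with regret $\tilde{\mathcal O}(HSA)$ in every weakly communicating Markov Decision Process (MDP), given a bound $H$ on the optimal bias span. Without that bound, it has regret $\tilde{\mathcal O}(DSA)$, where $D\le T_{\rm mix}$ is the diameter. A lower bound shows that both rates are minimax optimal up to logarithmic factors.

## 1. Introduction

A quantum computer can estimate a bounded mean to accuracy $1/n$ with about $n$ oracle calls, while $n$ classical samples give accuracy $1/\sqrt n$. Many speedups in Quantum Machine Learning rest on this fact.

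In Reinforcement Learning (RL), it changes the order of the regret. Classical agents in average-reward MDPs incur regret $\Omega(\sqrt T)$ over $T$ rounds (Jaksch et al., 2010). Theorem 1 of Ganguly, Xu and Aggarwal (2025), hereafter GXA, bounds the regret of their quantum algorithm Q-UCRL by
$$
\mathcal O\Big(S^5A^4T_{\rm mix}\log^3\big(\tfrac{T}{SA}\big)\log^{1/2}(T\sqrt S)\log(S^2AT)\Big).\tag{1}
$$
This bound requires every policy to reach every state, and is uninformative unless $T$ exceeds $S^5A^4T_{\rm mix}$. We determine how the regret should depend on the size of the problem.

The obstacle is that quantum estimates cannot be reused. Learning a whole transition distribution costs an extra factor of $S$. Estimating the mean of one value function avoids that factor, but the estimate goes stale when the value function changes. We estimate the *changes* of a decreasing value function. These estimates are poor only when a change is concentrated on rare successor states, and we show that the agent's own Bellman errors limit this effect.

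Our contributions are as follows.

1. We propose Quantum Value Tracking (Q-VT), which needs no ergodicity. Given a span bound $\bar H\in[1,\infty]$, its regret is (Theorem 1)
$$\mathcal O\big(\min\{\bar H,D\}\,SA\,\log^4T\cdot\min\{S,\log^5T\}\big).$$
2. We prove a lower bound that matches it up to powers of $\log T$, for both the span and the diameter (Theorem 2). Polylogarithmic regret that scales polynomially with the span is impossible without prior knowledge (Proposition 1).
3. We bound the upper tails of value changes by the Bellman errors along the trajectory (Lemmas 5 and 6). This argument yields the linear dependence on $S$.

To our knowledge, this is the first determination of the minimax quantum regret for average-reward MDPs up to logarithmic factors.

## 2. Related Work and Preliminaries

**Infinite Horizon Reinforcement Learning:** Jaksch et al. (2010) bound the classical regret through the diameter. Bartlett and Tewari (2009) and Fruit et al. (2018a) replace it with a known span bound. Zamir et al. (2026) obtain $\tilde{\mathcal O}(\sqrt{HSAT}+HS^2A)$, whose second term is quadratic in $S$. They and Fruit et al. (2018b) also prove classical limits on learning without prior knowledge.

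Several parts of our algorithm have classical origins. Greedy play with monotone optimistic values comes from real-time dynamic programming (Barto et al., 1995). Bertsekas (1998) treats the gain as an outer search parameter. Our ceiling on values is a smooth relative of span truncation (Fruit et al., 2018a). Sidford et al. (2018) estimate differences of value functions, and dyadic partial sums are standard in continual counting (Dwork et al., 2010).

**Quantum Mean Estimation:** We need one quantum primitive, amplitude estimation followed by a median.

**Lemma 1** (Brassard et al., 2002; Montanaro, 2015). *There is an absolute constant $c_0$ with the following property. Let $U|0\rangle=\sum_s\sqrt{p(s)}|s\rangle$, let $X$ be a known function with values in $[0,1]$, let $M\ge1$ be an integer and let $\delta\in(0,1/2]$. With at most $c_0M\log_2(1/\delta)$ calls to $U$ and $U^{-1}$, one can estimate $\sum_sp(s)X(s)$ within $1/M$ with probability at least $1-\delta$.*

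Hamoudi (2021) combines amplitude estimation with truncation at an estimated quantile. Our estimator uses a simple form of that idea.

**Quantum Reinforcement Learning:** Polylogarithmic regret is known for bandits (Wan et al., 2023) and episodic MDPs (Zhong et al., 2024; Ganguly et al., 2023). Liu et al. (2026) prove that the minimax regret of $K$-armed quantum bandits is $\Theta(K\log(1+T/K))$. Our lower bound adapts their polynomial argument to a tree-shaped MDP in the style of Jaksch et al. (2010).

For average rewards, the closest work is GXA. Ambainis et al. (2025) obtain polylogarithmic regret in a stronger model, where regret-free offline phases allow superposed queries to arbitrary pairs. Their average-reward planner makes $\tilde{\mathcal O}(HS\sqrt A/\epsilon)$ queries under a span-contraction assumption. We use neither a simulator nor contraction. Theorem 2 rules out regret of order $\sqrt A$ when calls must be earned by visits.

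## 3. Problem Formulation

The MDP has $S\ge2$ states, $A$ actions, rewards $r(z)\in[0,1]$ and unknown transition distributions $P_z$, where $z=(s,a)$. We write $P_zV=\sum_{s'}P_z(s')V(s')$, $\operatorname{sp}(V)=\max V-\min V$ and $x_+=\max\{x,0\}$.

**Quantum transition oracle:** Each pair has a unitary $U_z$ satisfying
$$U_z|0\rangle=\sum_{s'}\sqrt{P_z(s')}\,|s'\rangle .$$
A *call* is one application of $U_z$ or $U_z^{-1}$. In round $t$, the agent observes $s_t$, chooses $a_t$, receives $r_t=r(z_t)$ for $z_t=(s_t,a_t)$, and observes a fresh draw $s_{t+1}\sim P_{z_t}$. It may keep quantum memory between rounds. Known gates and real arithmetic are treated as exact. We distinguish two forms of access.

- *Deferred access.* Each visit to $z$ earns one call for $z$, which may be spent then or later. The pair being called is chosen classically. GXA use this resource: their estimator spends $\nu$ visits as $\nu$ applications of the unitary or its inverse at the end of an epoch.
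- *Immediate access.* The call must be spent in the round in which it is earned.

Our upper bound needs only immediate access. Our lower bounds allow deferred access, even with controlled calls.

**RL regret formulation:** We make two assumptions.

**Assumption 1.** The MDP is weakly communicating. Its optimal gain $g^*\in[0,1]$ is then constant, and there is a bias function $h^*$ with (Puterman, 1994)
$$g^*+h^*(s)=\max_a\{r(s,a)+P_{s,a}h^*\}.\tag{2}$$

**Assumption 2.** The agent knows $r$, the horizon $T\ge2$, and a number $\bar H\in[1,\infty]$ with $\operatorname{sp}(h^*)\le\bar H$.

The choice $\bar H=\infty$ means that nothing is known about the span. The regret, as in GXA, is
$$\mathcal R_T=Tg^*-\mathbb E\sum_{t=1}^Tr_t .$$

The diameter $D\in[1,\infty]$ is the maximum over $s\ne s'$ of the expected time to reach $s'$ from $s$ under the best policy. GXA assume finiteness of $T_{\rm mix}$, the same quantity under the worst policy. Hence $D\le T_{\rm mix}$.

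We use the following fact twice. For $c>0$,
$$P_{s,a}V\le V(s)+c\ \text{ for all }(s,a)\quad\Longrightarrow\quad\operatorname{sp}(V)\le cD.\tag{3}$$
To see this, follow the fastest policy from a minimizer of $V$ to a maximizer and apply optional stopping.

## 4. Algorithmic Framework

If the agent knew $g^*$, it could start with large values, act greedily, and lower the values using (2). Q-VT does this with a *target* $g$ in place of $g^*$, and we call one such attempt a *run*. When the values fall too far, either the target was too high or the values were given too little room. The algorithm adjusts one of the two and starts a new run.

A run has a target $g\in[0,1]$ and a scale $H\ge1$. Set
$$L=\lceil\log_2T\rceil+1,\qquad \eta=2^{-L}\le\tfrac1{2T},\qquad B=2H,\qquad w=H/L,\qquad \kappa(v)=2^{(v-B)/w}.$$
The function $\kappa$ acts as a soft ceiling. It is increasing, and
$$\kappa(B)=1,\qquad\kappa(H)=\eta,\qquad\kappa(v+w)=2\kappa(v).$$
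Given a table $Q$, define $V(s)$ as the unique solution of
$$V(s)+\kappa(V(s))=\max_aQ(s,a).\tag{4}$$

**Details on Quantum Mean Estimator:** Let $c_1=\lceil2c_0+1\rceil$. For a known function $Y\ge0$ and an integer $k\ge1$, the procedure $\texttt{QLower}(z,Y,k)$ is as follows.

1. Set $M=\lfloor k/(c_1L^2)\rfloor$. If $M=0$, return $0$.
2. Prepare and measure $U_z|0\rangle$ a total of $M$ times. Let $\xi$ be the largest observed value of $Y$. If $\xi=0$, return $0$.
3. Apply Lemma 1 to $\min\{Y/\xi,1\}$ with $\delta=T^{-2}$, obtaining $\tilde m$. Return $\xi(\tilde m-1/M)$.

It uses at most $c_1ML\le\lfloor k/L\rfloor$ calls.

**Details on Value Tracking:** Fix a pair $z$, which we omit from the notation when convenient. Let $W_i$ be the function $V$ at the start of the $i$th visit to $z$ in the run, and let $W_0\equiv B$. For a level $0\le j<L$, $k=2^j$ and $b\ge1$, define the *block*
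$$d_{j,b}=W_{(b-1)k}-W_{bk}.$$

At visit $bk$ the agent creates a job $\texttt{QLower}(z,d_{j,b},k)$ on fresh registers, with output $\hat m_{j,b}$. The job receives the calls of the visits $i\in(bk,(b+1)k]$ with $i\equiv j\pmod L$. There are at least $\lfloor k/L\rfloor$ of these, so it finishes by visit $(b+1)k$. No two jobs share a call.

After visit $n$, put $n_j=2^j(\lfloor n/2^j\rfloor-1)_+$ and
$$\mathcal I_n=\{(j,b):\ 0\le j<L,\ n_{j+1}<b2^j\le n_j\}.$$
Let $q=\lfloor n/2^j\rfloor$. If $q\le1$, then $n_j=n_{j+1}=0$. Otherwise $n_j=2^j(q-1)$, and $n_{j+1}$ is $2^j(q-2)$ or $2^j(q-3)$. So $(j,b)\in\mathcal I_n$ forces $q\in\{b+1,b+2\}$. Since also $n_0=n-1$ and $n_L=0$, we obtain three facts.

- Every job in $\mathcal I_n$ has finished by visit $n$.
- A level-$j$ block lies in $\mathcal I_n$ for at most $2^{j+1}$ values of $n$.
- $\sum_{(j,b)\in\mathcal I_n}d_{j,b}=B-W_{n-1}$.

> **Algorithm 1: Run$(g,H)$**
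>
> Set $Q\equiv B+1$, so that $V\equiv B$. Clear all counts and jobs. In each round:
> 1. Play $a_t\in\arg\max_aQ(s_t,a)$. Suppose this is visit $n$ to $z=z_t$.
> 2. Record $W_n=V$, create the jobs that are due, and spend the call as scheduled.
> 3. Set $Q(z)\leftarrow\min\big\{Q(z),\ r(z)-g+B-\sum_{(j,b)\in\mathcal I_n}\hat m_{j,b}\big\}$, and recompute $V(s_t)$ by (4).
> 4. If $\min V<0$, stop and report a *crash*.

Both $Q$ and $V$ are nonincreasing during a run, so all blocks are nonnegative. For the outer loop, define
$$R(H)=c_2\,HSA\,L^3\min\{S,L^5\},\qquad c_2=3\cdot10^4c_1 .$$

> **Algorithm 2: Q-VT** (halted after $T$ rounds)
>
> 1. Set $H\leftarrow1$.
> 2. Begin a *stage* by setting $\bar g\leftarrow1$.
> 3. For $e=0,1,2,\dots$, play an *epoch* of $2^e$ rounds with $\Delta_e=2R(H)/2^e$. While the epoch has rounds left:
>    - Set $g=(\bar g-\Delta_e)_+$. Execute Run$(g,H)$ until it crashes or the epoch ends.
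>    - After a crash with $H\ge2\bar H$ or $\max V\le H$, set $\bar g\leftarrow g$.
>    - After any other crash, set $H\leftarrow2H$ and go to Step 2.

## 5. Theoretical Results

We first remove estimation failures. Each job has its own registers, so in the analysis its output may be drawn at creation and revealed at completion. In the *corrected process*, any estimate $\tilde m$ with error above $1/M$ is replaced by the exact mean.

At most $2T$ jobs are created. The real and corrected processes therefore agree with probability at least $1-2/T$, and their regrets differ by at most $2$. Lemmas 2–7 concern the corrected process.

The cost of estimating a block is measured by
$$\rho_{z,k}(Y)=\min_{\theta\ge0}\big\{\beta\theta+k\,P_z(Y-\theta)_+\big\},\qquad\beta=2c_1L^2 .$$

**Lemma 2.** *The output $\hat m$ of $\texttt{QLower}(z,Y,k)$ satisfies $\hat m\le P_zY$ and $\mathbb E[P_zY-\hat m]\le3\rho_{z,k}(Y)/k$.*

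*Proof.* See Appendix A.

Lemmas 3–7 concern one run, conditionally on the history before it. Number its rounds $1,\dots,\sigma$, where $\sigma\le T$. Let $Q_t,V_t$ be the tables at the start of round $t$, and put $V_u=V_1$ for $u\le0$. For $t\le\sigma$ we have $0\le V_t\le B$. The event $\{t\le\sigma\}$ is determined before $s_{t+1}$ is drawn.

The second argument of the minimum in Algorithm 1 equals
$$r(z)-g+P_zW_{n-1}+\sum_{(j,b)\in\mathcal I_n}\big(P_zd_{j,b}-\hat m_{j,b}\big).\tag{5}$$
Each term of the sum is nonnegative by Lemma 2. The initial value $B+1$ is at least $r(z)-g+B$. As the values decrease, for all $z=(s,a)$ and $1\le t\le\sigma+1$ we get
$$V_t(s)+\kappa(V_t(s))\ \ge\ Q_t(z)\ \ge\ r(z)-g+P_zV_{t-1}\ \ge\ r(z)-g+P_zV_t.\tag{6}$$

The next lemma justifies the decisions of the outer loop.

**Lemma 3.** *Suppose the run crashes, and let $V=V_{\sigma+1}$. Then:*

1. *$g>0$.*
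2. *If $H\ge2\bar H$ or $\max V\le H$, then $g\ge g^*-\eta$.*
3. *If $\max V>H$, then $H<2D$.*

*Proof.* See Appendix B.

**Regret in terms of Bellman Errors:** Write $P_t=P_{z_t}$ and $\kappa_t=\kappa(V_t(s_t))$. The greedy choice gives the first equality below, and the second defines the Bellman error $\varepsilon_t$:
$$V_t(s_t)+\kappa_t=Q_t(z_t)=r_t-g+P_tV_t+\varepsilon_t.\tag{7}$$
By (6), $\varepsilon_t\ge0$. Put
$$\mathcal E=\mathbb E\sum_{t\le\sigma}\varepsilon_t,\qquad\mathcal K=\mathbb E\sum_{t\le\sigma}\kappa_t,\qquad\delta_t=V_{t-1}(s_t)-V_t(s_t)\ge0 .$$
Each state's value falls by at most $B$ up to round $\sigma$, so $\sum_{t\le\sigma}\delta_t\le SB$. Finally, let $F_{z,j}=\sum_b\rho_{z,2^j}(d_{j,b})$, summed over the level-$j$ blocks created for $z$.

**Lemma 4** (Regret Decomposition).
$$\mathbb E\sum_{t\le\sigma}(g-r_t)\le SB+\mathcal E-\mathcal K,\qquad\quad \mathcal E\le3BSA+6\,\mathbb E\sum_{z,j}F_{z,j}.$$

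*Proof.* See Appendix C.

To bound $F_{z,j}$ we need the upper tails of the blocks. Define
$$\Theta=\{w2^{-i}:0\le i<L\},\qquad u_m(t)=2^m(\lfloor t/2^m\rfloor-1),$$
so that $t-2^{m+1}<u_m(t)\le t-2^m$. The following quantity collects the tails of recent value changes at thresholds above their means:
$$X_t=\sum_{m=0}^{L-1}\sum_{\theta\in\Theta}\mathbf 1\big[P_t(V_{u_m(t)}-V_t)\le\theta\big]\;P_t\big(V_{u_m(t)}-V_t-\theta\big)_+ .$$

**Lemma 5.** $\ \mathbb E\sum_{t\le\sigma}X_t\le2L^2(\mathcal E+\mathcal K+SB)$.

*Proof.* See Appendix D.

A block of length $k$ affects the estimates during only $2k$ visits, but its tail appears in $X_t$ during many more. This gives the small coefficient $1/C$ in the next lemma.

**Lemma 6.** *For every pair $z$, level $j$ and integer $C\ge1$, on every trajectory,*
$$F_{z,j}\le25\,\beta CBL^2+\frac1C\sum_{t\le\sigma:\,z_t=z}X_t\qquad\text{and}\qquad F_{z,j}\le\beta SB .$$

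*Proof.* See Appendix E.

**Lemma 7.** *Every run satisfies $\mathbb E\sum_{t\le\sigma}(g-r_t)\le R(H)$, whether or not $H$ bounds the span.*

*Proof.* Take $C=24L^3$. Lemmas 4 and 5 and the first bound of Lemma 6 give
$$\mathcal E\le3BSA+150\beta CL^3BSA+\frac{6L}{C}\,\mathbb E\sum_{t\le\sigma}X_t\le(3+7200c_1L^8)BSA+\tfrac12(\mathcal E+\mathcal K+SB).$$
All terms are finite, so
$$\mathcal E-\mathcal K\le2(3+7200c_1L^8)BSA+SB .$$
The second bound of Lemma 6 gives instead
$$\mathcal E-\mathcal K\le\mathcal E\le(3+12c_1L^3S)BSA .$$
Insert the smaller of the two into Lemma 4 and use $B=2H$. ∎

We can now state the main result.

**Theorem 1.** *Under Assumptions 1 and 2, with immediate access and from any initial state, Q-VT satisfies*
$$\mathcal R_T=\mathcal O\Big(\min\{\bar H,D\}\;SA\,\log^4T\cdot\min\{S,\log^5T\}\Big),$$
*with an absolute implied constant.*

*Proof.* See Appendix F.

**Remark 1.** Under the assumptions of GXA, take $\bar H=\infty$. The regret is then at most a constant times
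$$\min\{T_{\rm mix}SA\log^9T,\ T_{\rm mix}S^2A\log^4T\}.$$
The first expression improves the polynomial part of (1) by $S^4A^3$. The second shows that the power of $\log T$ also improves for a fixed MDP.

**Theorem 2.** *There are absolute constants $c_3,c_4>0$ with the following property. Let $S\ge4$, $A\ge2$, $D_0\ge10(1+\log_2S)$, $1\le H_0\le D_0$ and $T\ge c_3D_0SA$. For every agent with deferred access, there are an MDP, oracles and an initial state with $D\le D_0$, $\operatorname{sp}(h^*)\le H_0$ and*
$$\mathcal R_T\ge c_4\,H_0SA\,\log\frac{T}{D_0SA}.$$

*Proof.* See Appendix G.

**Remark 2.** In this range of parameters the two theorems match up to logarithmic factors. Taking $D_0=\max\{H_0,10(1+\log_2S)\}$ shows that the minimax regret for span at most $H_0$ is $\tilde\Theta(H_0SA)$. Taking $H_0=D_0$ shows that it is $\tilde\Theta(D_0SA)$ for diameter at most $D_0$.

The factor $\min\{\bar H,D\}$ cannot be replaced by any polynomial in the true span.

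**Proposition 1.** *There is a two-state weakly communicating MDP with span $1/2$ and the following property. If an agent with deferred access and $\bar H=\infty$ has regret $R_0$ on it, then the agent has regret at least $T/8$ on a two-state MDP with span $\mathcal O((1+R_0)^2)$.*

*Proof.* See Appendix H.

## 6. Conclusions

With one quantum call per visit, the minimax regret of average-reward RL is the span or diameter times the number of state-action pairs, up to logarithmic factors. The exact power of $\log T$ remains open. So does the optimal rate in terms of $T_{\rm mix}$ alone, since Theorem 2 does not control that parameter.

## Impact Statement

These results concern an idealized oracle model, and we foresee no direct societal effects.

## Appendix A: Proof of Lemma 2

Fix $\theta\ge0$. If $M=0$, then $k\le\beta$ and the error is
$$P_zY\le\theta+P_z(Y-\theta)_+\le\beta\theta/k+P_z(Y-\theta)_+ .$$

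Let $M\ge1$, so that $1/M\le\beta/k$. In the corrected process, including when $\xi=0$,
$$P_z\min\{Y,\xi\}-2\xi/M\le\hat m\le P_z\min\{Y,\xi\}.$$
Hence $0\le P_zY-\hat m\le P_z(Y-\xi)_++2\xi/M$.

Let $Y_1,\dots,Y_M$ be the sampled values and $Y_0$ an independent copy. Then
$$\xi\le\theta+\sum_{i=1}^M(Y_i-\theta)_+,\qquad(Y_0-\xi)_+\le(Y_0-\theta)_++\theta\,\mathbf 1[Y_0>\xi].$$
By symmetry, $\Pr(Y_0>\xi)\le1/(M+1)$. The expected error is therefore at most $3\theta/M+3P_z(Y-\theta)_+$. Minimize over $\theta$. ∎

## Appendix B: Proof of Lemma 3

We first show that the run cannot crash if some function $h$ satisfies
$$1\le h\le H\qquad\text{and}\qquad g+h(s)\le\max_a\{r(s,a)+P_{s,a}h\}\ \text{ for all }s.\tag{8}$$
We claim that $V_t\ge h-(t-1)\eta$. This holds for $t=1$. Suppose it holds for some $t\le\sigma$, and let $v=h(s)-t\eta$. Since $v\le H$, we have $\kappa(v)\le\eta$. By (6) and (8),
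$$\max_aQ_{t+1}(s,a)\ge h(s)-(t-1)\eta\ge v+\kappa(v).$$
Thus $V_{t+1}(s)\ge v$, proving the claim. In particular $V_{\sigma+1}\ge1-T\eta>0$.

*Part 1.* If $g=0$, then $h\equiv H$ satisfies (8).

*Part 2.* Suppose $H\ge2\bar H$. If $g\le g^*$, then $h=h^*-\max h^*+H$ satisfies (8), because $H-\bar H\ge1$. A crash therefore implies $g>g^*$.

Suppose instead that $\max V\le H$. Let $s$ maximize $h^*-V$, and let $z=(s,a)$ attain the maximum in (2). By (6),
$$g^*=r(z)+P_zh^*-h^*(s)\le r(z)+P_zV-V(s)\le g+\kappa(V(s))\le g+\eta .$$

*Part 3.* By (6), $P_{s,a}V\le V(s)+2$ for every pair. So (3) gives $H<\max V\le\min V+2D$, and $\min V<0$ finishes the proof. ∎

## Appendix C: Proof of Lemma 4

By (7), $g-r_t=P_tV_t-V_t(s_t)+\varepsilon_t-\kappa_t$. In the expected sum over $t\le\sigma$, we may replace $P_tV_t$ by $V_t(s_{t+1})$. The first claim then follows from
$$\sum_{t\le\sigma}\big(V_t(s_{t+1})-V_t(s_t)\big)=V_\sigma(s_{\sigma+1})-B+\sum_{t=2}^\sigma\delta_t\le SB .$$

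For the second claim, fix $z$. At its $i$th visit, $V_t=W_i$. If $i=1$, then $Q_t(z)=B+1$, so $\varepsilon_t\le2+P_z(W_0-W_1)$. If $i\ge2$, then (5) with $n=i-1$ gives
$$\varepsilon_t\le P_z(W_{i-2}-W_i)+\sum_{(j,b)\in\mathcal I_{i-1}}\big(P_zd_{j,b}-\hat m_{j,b}\big).$$
Summed over $i$, the terms other than the estimation errors total at most $2+2B\le3B$.

The error of a block of length $k$ is nonnegative and appears at most $2k$ times. By Lemma 2, conditionally on the history at its creation, $2k$ times this error has expectation at most $6\rho_{z,k}(d_{j,b})$. Sum over blocks and pairs. ∎

## Appendix D: Proof of Lemma 5

Fix deterministic integers $u\le v$ and a threshold $\theta\in\Theta$. Let $J$ be the set of rounds $t$ with $\max\{u,1\}\le t\le\min\{v,\sigma\}$. For $t\in J$, put
$$Y_t=V_u-V_t\ge0,\qquad y_t=Y_t(s_t),\qquad\phi(y)=\min\{y,\theta\}.$$

We first show that
$$\phi(P_tY_t)\le\phi(y_t)+\varepsilon_t+\kappa_t.\tag{9}$$
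This is immediate if $y_t\ge\theta$. Otherwise $y_t<w$, so $\kappa(V_u(s_t))\le2\kappa_t$. Applying (6) at time $\max\{u,1\}$ and (7) at time $t$ gives
$$P_tV_u\le V_u(s_t)+2\kappa_t+g-r_t,\qquad P_tV_t=V_t(s_t)+\kappa_t+g-r_t-\varepsilon_t .$$
Subtracting yields $P_tY_t\le y_t+\kappa_t+\varepsilon_t$, which proves (9).

By concavity, $\phi(P_tY_t)-P_t\phi(Y_t)$ is nonnegative. When $P_tY_t\le\theta$, it equals $P_t(Y_t-\theta)_+$. Together with (9), this gives
$$\mathbf 1[P_tY_t\le\theta]\,P_t(Y_t-\theta)_+\le\phi(y_t)-P_t\phi(Y_t)+\varepsilon_t+\kappa_t .$$

Sum over $J$ and take expectations. Both $Y_t$ and $\{t\in J\}$ are determined before $s_{t+1}$ is drawn, so $P_t\phi(Y_t)$ may be replaced by $\phi(Y_t(s_{t+1}))$. In the first round of $J$ we have $y_t=0$. In each later round $y_t=Y_{t-1}(s_t)+\delta_t$, so $\phi(y_t)\le\phi(Y_{t-1}(s_t))+\delta_t$. The sum telescopes, and since $\phi\ge0$,
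$$\mathbb E\sum_{t\in J}\mathbf 1[P_tY_t\le\theta]\,P_t(Y_t-\theta)_+\le\mathbb E\sum_{t\in J}(\varepsilon_t+\kappa_t+\delta_t).\tag{10}$$

Now fix $m$, and apply (10) to every $u\in2^m\mathbb Z$ with $v=u+2^{m+1}-1$. Each round $t$ lies in exactly two of these windows, one of which starts at $u_m(t)$. The $(m,\theta)$ terms of $\sum_tX_t$ therefore have expected sum at most $2(\mathcal E+\mathcal K+SB)$. There are $L^2$ choices of $(m,\theta)$. ∎

## Appendix E: Proof of Lemma 6

Write $k=2^j$, $d_b=d_{j,b}$ and $\rho=\rho_{z,k}$. Choosing $\theta=\max d_b$ gives $\rho(d_b)\le\beta\max d_b\le\beta\sum_sd_b(s)$. Since $\sum_bd_b\le B$ pointwise, the second bound follows.

For the first bound, let $t_1<\dots<t_N$ be the visits to $z$, and set $t_0=0$. Put $\tau_c=t_{cCk}$ whenever $cCk\le N$. For $c\ge1$, *group* $c$ consists of the blocks with $(c-1)C<b\le cC$. Call it *complete* if $(c+1)Ck\le N$.

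Fewer than $2C$ blocks lie outside complete groups, and they contribute at most $2C\beta B$. The blocks of a complete group sum to $V_{\tau_{c-1}}-V_{\tau_c}$. We charge their tails to the next $Ck$ visits,
$$\mathcal T_c=\{t\in(\tau_c,\tau_{c+1}]:z_t=z\}.$$
These sets are disjoint.

**Step 1: a window for each complete group.** Let $m=m_c$ be the integer with $2^{m-1}<\tau_{c+1}-\tau_{c-1}\le2^m$. Then $1\le m\le L-1$. Define
$$\mu_c=P_z\big(V_{\tau_{c+1}-3\cdot2^m}-V_{\tau_{c+1}}\big).$$
For $t\in\mathcal T_c$,
$$\tau_{c+1}-3\cdot2^m\le t-2^{m+1}<u_m(t)\le t-2^m\le\tau_{c-1}.$$
By monotonicity, the function $Y=V_{u_m(t)}-V_t$ satisfies
$$Y\ge\sum_{b\text{ in group }c}d_b,\qquad P_zY\le\mu_c.\tag{11}$$

**Step 2: a threshold for each complete group.** If $\mu_c\le w$, let $\theta_c$ be the least element of $\Theta$ that is at least $\mu_c$. Otherwise let $\theta_c=B=2Lw$. Since $\min\Theta\le B/T$, in both cases
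$$\theta_c\le2L\mu_c+B/T.\tag{12}$$

We claim that for every $t\in\mathcal T_c$,
$$\sum_{b\text{ in group }c}P_z(d_b-\theta_c)_+\le X_t .$$
If $\theta_c=B$, the left side is zero. Otherwise use $\sum_b(x_b-\theta)_+\le(\sum_bx_b-\theta)_+$, which holds for nonnegative $x_b$ and $\theta$. By (11), the left side is at most $P_z(Y-\theta_c)_+$. Since $P_zY\le\theta_c$, this is the $(m,\theta_c)$ term of $X_t$.

Averaging the claim over the $Ck$ rounds of $\mathcal T_c$ gives
$$\sum_{b\text{ in group }c}\rho(d_b)\le C\beta\theta_c+\frac1C\sum_{t\in\mathcal T_c}X_t.\tag{13}$$

**Step 3: overlap of the windows.** The number $\mu_c$ is the sum of $P_z(V_{x-1}-V_x)$ over the integers $x\in(\tau_{c+1}-3\cdot2^{m_c},\tau_{c+1}]$.

Fix $x$ and $m$. A group with $m_c=m$ covers $x$ only if $\tau_{c+1}\in[x,x+3\cdot2^m)$. If two such groups $c<c'$ have the same parity, then
$$\tau_{c'+1}-\tau_{c+1}\ge\tau_{c'+1}-\tau_{c'-1}>2^{m-1}.$$
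So at most six groups of each parity with $m_c=m$ cover $x$. In total, $x$ is covered at most $12L$ times. Since $\sum_{x\le\sigma}P_z(V_{x-1}-V_x)\le B$, we get $\sum_c\mu_c\le12LB$.

There are at most $T$ groups, so (12) gives $\sum_c\theta_c\le(24L^2+1)B$. Sum (13) over $c$ and add $2C\beta B$ for the remaining blocks. The lemma follows because $24L^2+3\le25L^2$. ∎

## Appendix F: Proof of Theorem 1

Work in the corrected process. Fix a stage with scale $H$, condition on the history before it, and write $R=R(H)$.

Let $G=\bar g-g^*+\eta$. It starts in $[0,2]$, never increases, and stays nonnegative by Lemma 3(2). Let $G(t)$ be its value in round $t$. Let $G_e$ be its value at the start of epoch $e$, with $G_e=0$ if the stage does not reach that epoch. Put $x_e=\mathbb E[G_e]/\Delta_e$. Only epochs $e\le L-1$ can be reached.

Every run of epoch $e$ after the first follows a crash that updated $\bar g$. By Lemma 3(1), that update lowered $G$ by exactly $\Delta_e$. The epoch thus has at most $1+G_e/\Delta_e$ runs. Let $g_t$ be the target in round $t$. Applying Lemma 7 at the start of each run,
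$$\mathbb E\sum_{t\text{ in epoch }e}(g_t-r_t)\le R(1+x_e).$$

In every round of the epoch $g_t\ge\bar g-\Delta_e$, so
$$g^*-r_t+G(t)\le(g_t-r_t)+\Delta_e+\eta .$$
If epoch $e+1$ is reached, then epoch $e$ had $2^e$ rounds, each with $G(t)\ge G_{e+1}$. Hence $\sum_tG(t)\ge2^eG_{e+1}$ in all cases, and $2^e\mathbb E[G_{e+1}]=Rx_{e+1}$. Also $2^e(\Delta_e+\eta)\le3R$. Therefore
$$\mathbb E\sum_{t\text{ in epoch }e}(g^*-r_t)\le4R+R(x_e-x_{e+1}).$$
Summing over $e$, the expected regret of the stage is at most $4RL+Rx_0\le4RL+1\le5RL$.

Let $H_\star=\min\{\bar H,D\}\ge1$. By Algorithm 2 and Lemma 3(3), the scale is doubled only when $H<2H_\star$. The possible scales are thus powers of two below $4H_\star$, each used at most once, and their sum is at most $8H_\star$. Returning to the real process,
$$\mathcal R_T\le2+40c_2\,H_\star SA\,L^4\min\{S,L^5\}.\qquad∎$$

## Appendix G: Proof of Theorem 2

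**The instances.** Put $n=S-2$, $\Lambda=D_0/10$, $\alpha=H_0/(2D_0)$ and $\omega=\alpha\Lambda=H_0/20$. The states are $1,\dots,n$ and two states $\oplus,\ominus$. The agent starts at the root $1$.

- For each $x\in\{2,\dots,n\}$, one action at $\lfloor x/2\rfloor$ leads to $x$. One action at $n$ is a self-loop.
- The other $K=n(A-1)$ pairs in the tree are *arms*. Arm $i$ leads to $\oplus$ with probability $p_i=\sin^2\vartheta_i$, and to $\ominus$ otherwise.
- At $\oplus$ and $\ominus$, every action moves to the root with probability $1/\Lambda$, and otherwise stays.
- Rewards are $1/2$ in the tree, $1/2+\alpha$ at $\oplus$ and $1/2-\alpha$ at $\ominus$.

Note that $2\le SA/4\le K\le SA$. The oracle of arm $i$ is a fixed unitary taking $|0\rangle$ to $|\ominus\rangle$, followed by a rotation through $\vartheta_i$ in the plane of $|\ominus\rangle$ and $|\oplus\rangle$. All other oracles are fixed.

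In the *base instance*, every angle is $\pi/6$. In an *alternative*, one arm instead has an angle in $[\pi/3,\pi/2]$.

The tree has depth at most $\Lambda-1$, and every leaf has an arm. So the root can be reached from any state in expected time at most $2\Lambda$. From the root, any tree state takes at most $\Lambda$ steps. Each of $\oplus,\ominus$ takes expected time at most $8\Lambda$, by repeating an arm with $p_i=1/4$. Thus $D\le D_0$. By (2), $P_{s,a}h^*\le h^*(s)+2\alpha$, so (3) gives $\operatorname{sp}(h^*)\le H_0$.

**Regret and arm counts.** Let $v(\oplus)=\omega$, $v(\ominus)=-\omega$, and $v=0$ in the tree. Then $r(z)-\frac12+P_zv-v(s)$ equals $\omega(2p_i-1)$ at arm $i$ and vanishes at other pairs.

Let $\tau\le T$ be such that $\{t\le\tau\}$ is determined once $a_t$ is chosen. Let $N_i(\tau)$ count the pulls of arm $i$ up to round $\tau$. Summing the identity above gives
$$\mathbb E\sum_{t\le\tau}(r_t-\tfrac12)\le\omega\sum_i(2p_i-1)\,\mathbb E N_i(\tau)+\omega.\tag{14}$$

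Let $\mathcal R^*$ be the supremum of the agent's regret over these instances. Put $x=1+\mathcal R^*/\omega$ and $m=\lfloor4x/K\rfloor$.

In the base instance $g^*\ge1/2$, so (14) gives $\sum_i\mathbb EN_i(T)\le2x$. In particular $x\ge0$. Fix an arm $i$ with $\mathbb EN_i(T)\le2x/K$. Let $f(\vartheta)=\Pr(N_i(T)\le m)$ when this arm has angle $\vartheta$ and the others have angle $\pi/6$. Markov's inequality gives
$$f(\pi/6)\ge1/2.\tag{15}$$

Now let $\vartheta\in[\pi/3,\pi/2]$. A cycle through arm $i$ has expected length at most $2\Lambda$ and expected excess reward at least $\omega/2$. Hence $g^*\ge\frac12+\frac{\omega}{4\Lambda}$.

Let $\tau$ be the round before the $(m+1)$st pull of arm $i$, or $T$ if there is no such pull. Then $\mathbb E\tau\ge Tf(\vartheta)$. By (2), the rounds after $\tau$ have expected regret at least $-H_0=-20\omega$. With (14), this yields
$$\mathcal R^*\ge\frac{\omega}{4\Lambda}Tf(\vartheta)-\omega(m+21),\qquad\text{that is,}\qquad f(\vartheta)\le\frac{4\Lambda}{T}(x+m+20).\tag{16}$$

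**The polynomial argument.** This step follows Liu et al. (2026). Consider a transcript of all actions, transitions and measurement outcomes with $N_i(T)\le m$. Its probability is a product of classical probabilities and the squared norm of an unnormalized quantum state.

At most $m$ classical factors depend on $\vartheta$, each as a trigonometric polynomial of degree $2$. At most $m$ calls depend on $\vartheta$, each with matrix entries of degree at most $1$. Summing over transcripts, $f$ is a trigonometric polynomial of degree at most $4m$.

We claim that
$$f(\pi/6)\le\mathrm e^{28m}\max_{[\pi/3,\pi/2]}f.\tag{17}$$
This is clear for $m=0$. Otherwise put $q=8m$ and write $|f(\vartheta)|=|p(\mathrm e^{\mathrm i\vartheta})|$ for a polynomial $p$ of degree at most $q$. Take $q+1$ equally spaced angles spanning $[\pi/3,\pi/2]$. The corresponding points of the unit circle satisfy $|\zeta_j-\zeta_l|\ge|j-l|/(3q)$. On the unit circle, the absolute values of their Lagrange basis polynomials therefore sum to at most
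$$\sum_{j=0}^q\frac{(6q)^q}{j!\,(q-j)!}=\frac{(12q)^q}{q!}\le(12\mathrm e)^q\le\mathrm e^{28m}.$$
This proves (17).

Put $y=x/K$. Then $m\le4y$ and $x+m+20\le K(3y+10)\le10K\mathrm e^y$. Combining (15)–(17) gives $\mathrm e^{113y}\ge T/(8D_0K)$. For $T\ge8D_0SA$ it follows that
$$\mathcal R^*\ge\frac{H_0}{20}\Big(\frac{SA}{452}\ln\frac{T}{8D_0SA}-1\Big).$$
Taking $c_3$ large and $c_4$ small proves the theorem. ∎

## Appendix H: Proof of Proposition 1

There are two states $x,y$ and two actions, and the agent starts at $x$. At $x$, action 1 is a self-loop with reward $1/2$. Action 2 has reward $0$, moves to $y$ with probability $\sin^2\vartheta$, and otherwise stays. Its oracle is a rotation, as in Appendix G. Both actions at $y$ have reward $1$.

In the first MDP, $\vartheta=0$ and both actions at $y$ lead to $x$. Its gain and span are $1/2$. If $N$ counts the uses of action 2 at $x$, then $R_0=\mathbb EN/2$. Put $m=\lceil4R_0\rceil+1$.

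Let $f(\vartheta)$ be the probability that $N\le m$ and $y$ is never visited. On this event no oracle at $y$ is called, so $f$ does not depend on the transitions at $y$. Markov's inequality gives $f(0)\ge1/2$.

As in Appendix G, $f$ is a trigonometric polynomial of degree at most $4m$, and $0\le f\le1$ for all real $\vartheta$. Bernstein's inequality for trigonometric polynomials, $\|f'\|_\infty\le\deg(f)\|f\|_\infty$, then gives $f(1/(16m))\ge1/4$.

In the second MDP, take $\vartheta=1/(16m)$ and make action 1 at $y$ a self-loop. Its gain is $1$ and its span is $1/\sin^2\vartheta=\mathcal O(m^2)$. With probability at least $1/4$ the agent stays at $x$ and loses at least $1/2$ per round. No round has negative regret, so $\mathcal R_T\ge T/8$. ∎
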